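# Moment-preserving initialization of deep networks with general weight distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

For a fully connected ReLU network with Gaussian weights, Gürbüzbalaban and Hu found the critical variance at which the $s$-th moment of the output is the same at every depth. We remove the Gaussian assumption. At every finite width, an exact critical variance exists for all centered weight distributions when $s\ge1$, and for all symmetric ones when $s>0$. The only integrability needed is a finite $s$-th moment. When the weights have finite variance, we determine the moment up to an error that vanishes with the width $d$, uniformly over all depths and inputs. When all moments are finite, we expand the critical variance to all orders in $d^{-1/2}$, also for lattice distributions. Skewness shifts it at order $d^{-3/2}$, which is larger than the known finite-width correction. As a result, Kaiming initialization with skewed weights already loses the scale of the signal at depth of order $\sqrt d$. For symmetric weights, the Gaussian value is correct up to an explicit kurtosis term of order $d^{-3}$. The results cover ReLU, parametric ReLU and linear activations.

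## 1 Introduction

The weights of a deep network are usually drawn at random, at a scale chosen so that signals neither grow nor shrink exponentially with depth. At width $d$, the second moment is preserved by the variance $1/d$ for linear activations (LeCun et al., 1998). For ReLU it is preserved by the variance $2/d$, provided the weight distribution is symmetric (He et al., 2015; Hanin and Rolnick, 2018). The latter choice is known as Kaiming initialization.

Gürbüzbalaban and Hu (2021, Theorem 1) extended this principle to moments of any order $s>0$. For ReLU and $\mathcal N(0,\sigma^2)$ weights, they showed that the output $x^{(k)}$ of layer $k$ satisfies

$$\mathbb E\|x^{(k)}\|^s=\|x^{(0)}\|^s\big(\sigma^sI_0(s,d)\big)^k,\qquad I_0(s,d)=\frac{2^{s/2}}{2^d}\sum_{n=1}^d\binom dn\frac{\Gamma(n/2+s/2)}{\Gamma(n/2)}.\tag{1.1}$$

Thus a single variance separates exponential decay of the moment from exponential growth. For $s\in(0,2]$ they found it to be

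$$I_0(s,d)^{-2/s}=\frac2d+\frac{5(2-s)}{2d^2}+o(d^{-2}).\tag{1.2}$$

Their proof, like that of Cohen and Newman (1984) for matrix products, uses rotation invariance to make the ratios $\|x^{(k+1)}\|/\|x^{(k)}\|$ independent. Uniform, truncated normal, binary and sparse weights lack this invariance. For them, the gain of a layer depends on the direction of its input. If the distribution is not symmetric, even the usual reduction of a ReLU network to a product of independent matrices is lost. We ask whether a critical variance still exists, and how it depends on the distribution.

**Contributions.** We first extend (1.1), and the trichotomy it implies, to general weights at every width (Theorem 1). The identity stays exact once $\|x\|^s$ is replaced by an equivalent homogeneous function. The key observation is that, for centered weights and $s\ge1$, the $s$-th moment of the output is a convex function of the input at every depth. We then show that the preserved moment is asymptotically explicit as $d\to\infty$, with no restriction on the depth (Theorem 3).

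Next we replace (1.2) by a complete asymptotic expansion (Theorem 4). No smoothness of the weight distribution is needed, because each layer smooths the pre-activations of the next. We compute the leading distribution-dependent terms (Corollary 5). In particular, (1.2) remains valid if and only if the third moment of the weights vanishes. Section 4 gives the same results for parametric ReLU and linear activations. One case remains in which we locate the threshold only up to an error smaller than every power of $1/d$ (Remark 7).

**Related literature.** The closest non-Gaussian result is due to Hanin and Nica (2020). For symmetric, atomless weights with all moments finite, they prove log-normality when depth and width are proportional. They also compute the moments of even integer order up to a factor $\exp(O(k/d^2))$. This factor is unbounded in the depth $k$, and it hides the kurtosis term found here.

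Kogler, Schwarz and Kittle (2026) prove a law of large numbers and a central limit theorem for $\log\|x^{(k)}\|$ in Leaky ReLU networks whose weights have bounded densities that are positive near zero. They compute the Lyapunov exponent, which corresponds to $s\to0$, for Gaussian and orthogonal weights. Caesar (2026) studies the shift of the edge of chaos at relative order $1/d$, and notes that kurtosis does not enter at this order for linear networks. Celli (2026a) obtains Gaussian approximations for general centered weights and Lipschitz activations up to depth of order $(\log d)^{1/3}$. Celli (2026b) gives Edgeworth expansions for the law of the output.

The transfer operator we use comes from the theory of random matrix products (Kesten, 1973; Guivarc'h and Le Page, 2016). Its eigenfunctions are constructed there for linear maps, under positivity or invertibility and irreducibility assumptions. The idea that random coefficients improve the normal approximation of a weighted sum appears in Klartag and Sodin (2012) and Bobkov (2020). In those papers the coefficients are uniform on the sphere, whereas ours are produced by the network.

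**Notation.** Throughout, $\|\cdot\|$ is the Euclidean norm, $\mathbb S$ is the unit sphere of $\mathbb R^d$, and $G$ is a standard normal variable. Appendix A collects the notation used in the proofs.

## 2 Preliminaries and Setting

**Networks and activation functions.** For $a\in[0,1]$, let $\phi_a(z)=\max(z,az)$, applied coordinatewise. The cases $a=0$ and $a=1$ are the ReLU and linear activations. Given a deterministic input $x^{(0)}\in\mathbb R^d\setminus\{0\}$ and a scale $\sigma>0$, the layer outputs are

$$x^{(k+1)}=\phi_a\big(\sigma W^{(k+1)}x^{(k)}+b^{(k+1)}\big).$$

**Initialization.** We fix $s>0$ and always assume the following.

- **(A1)** The entries of the $d\times d$ matrices $W^{(k)}$ are independent copies of a random variable $w$. It takes both signs with positive probability, and $\mathbb E|w|^s<\infty$.
- **(A2)** All biases $b^{(k)}$ vanish.

For exact results at a fixed width we need any one of three conditions.

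- **(C1)** $s\ge1$ and $\mathbb Ew=0$.
- **(C2)** $w$ is symmetric.
- **(C3)** $w$ has a density that is bounded below by a positive constant near $0$.

We call $w$ *standardized* if $\mathbb Ew=0$ and $\mathbb Ew^2=1$. In that case $\sigma^2$ is the variance of the weights. We write $\kappa_l$ for the cumulants of $w$, so that $\kappa_3=\mathbb Ew^3$ and $\kappa_4=\mathbb Ew^4-3$. With independent copies $w_j$ of $w$, put

$$c_a^2=\frac2{1+a^2},\qquad S_x=\sum_{j=1}^dx_jw_j,\qquad\rho_a(u)=c_a^2\,\mathbb E\,\phi_a(S_u)^2\quad(u\in\mathbb S).$$

The factor $\rho_a$ records the effect of the first layer. It equals $1$ for symmetric standardized weights. In limits $d\to\infty$, the law of $w$ and the numbers $a,s$ are fixed.

## 3 ReLU Activation

Our first result is the analogue of (1.1). All proofs are in the appendices.

**Theorem 1 (Critical variance at every width).** *Let $a=0$ and $d\ge1$, and assume one of (C1)–(C3). There are a number $I_{0,w}(s,d)>0$, a constant $C$ and a function $h$, positively homogeneous of degree $s$, such that $C^{-1}\|x\|^s\le h(x)\le C\|x\|^s$ and*

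$$\mathbb E\,h(x^{(k)})=h(x^{(0)})\big(\sigma^sI_{0,w}(s,d)\big)^k\tag{3.1}$$

*for all $k$, $\sigma$ and $x^{(0)}$. Put $\bar\sigma_{0,w}(s,d)=I_{0,w}(s,d)^{-1/s}$. There are three cases.*

*(i) If $\sigma=\bar\sigma_{0,w}(s,d)$, then $h(x^{(k)})$ is a martingale, and for every $k$,*
$$C^{-2}\|x^{(0)}\|^s\le\mathbb E\|x^{(k)}\|^s\le C^2\|x^{(0)}\|^s.$$
*If $d\ge2$ and $p>s$, then $\mathbb E\|x^{(k)}\|^p$ is infinite or grows at least exponentially in $k$.*

*(ii) If $\sigma<\bar\sigma_{0,w}(s,d)$, then $\mathbb E\|x^{(k)}\|^s$ decays exponentially in $k$.*

*(iii) If $\sigma>\bar\sigma_{0,w}(s,d)$, then $\mathbb E\|x^{(k)}\|^s$ grows exponentially in $k$.*

**Remark 2 (Examples).** For $w=G$ one can take $h(x)=\|x\|^s$, and (3.1) becomes (1.1). For symmetric stable weights of index $r>s$ one can take $h(x)=\|x\|_r^s$. Now let $s=4$ and let $w$ be symmetric and standardized. Averaging over one layer with $\sigma=1$ acts on the pair $(\|x\|^4,\|x\|_4^4)$ by the matrix

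$$\frac d4\begin{pmatrix}d+5&2\kappa_4\\6&2\kappa_4\end{pmatrix},$$

and $I_{0,w}(4,d)$ is its largest eigenvalue. When $\kappa_4\ne0$ and $d\ge2$, the function $\|x\|^4$ is not an eigenfunction. So the passage to $h$ cannot be avoided.

The constant $C$ in Theorem 1 depends on the width. The next result shows that the moment is in fact preserved more and more accurately as the width grows.

**Theorem 3 (Preservation uniformly in the depth).** *Let $a=0$, let $w$ be standardized, and assume (C1) or (C2). As $d\to\infty$, we have $\bar\sigma_{0,w}^2(s,d)\sim2/d$. Moreover, for $\sigma=\bar\sigma_{0,w}(s,d)$,*

$$\sup_{k\ge1}\ \sup_{x^{(0)}\in\mathbb S}\Big|\mathbb E\|x^{(k)}\|^s-\rho_0(x^{(0)})^{s/2}\Big|\longrightarrow0.$$

We now compute the critical variance. The next theorem does not require (C1)–(C3).

**Theorem 4 (Expansion to all orders).** *Let $a=0$ and $s>0$, and let $w$ be standardized with all moments finite. There are numbers $\gamma_1,\gamma_2,\dots$ with the following property, each obtained by a finite recursion from $s$ and finitely many moments of $w$. For $M\ge1$ put*

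$$\sigma_M^2=\frac2d\Big(1+\sum_{j=1}^{M-1}\gamma_jd^{-j/2}\Big).$$

*There is a constant $C_M$ such that, for all $d\ge C_M$, $k\ge1$, $\sigma>0$ and $x^{(0)}\in\mathbb S$,*

$$\left|\log\frac{\mathbb E\|x^{(k)}\|^s}{\rho_0(x^{(0)})^{s/2}\,(\sigma/\sigma_M)^{sk}}\right|\le C_M\big(d^{-1/2}+kd^{-M/2}\big).\tag{3.2}$$

*Under any of (C1)–(C3), it follows that $\bar\sigma_{0,w}^2(s,d)=\sigma_M^2\,(1+O(d^{-M/2}))$. If $w$ is symmetric, then $\gamma_j=0$ for all odd $j$.*

**Corollary 5 (Skewness and kurtosis corrections).** *In the setting of Theorem 4, assume one of (C1)–(C3). Then*

$$\bar\sigma_{0,w}^2(s,d)=\frac2d-\frac{8\sqrt2\,\kappa_3}{3\pi\,d^{3/2}}+\left(\frac{5(2-s)}2+\frac{16(10-3\pi)}{9\pi^2}\kappa_3^2\right)\frac1{d^2}+O(d^{-5/2}).\tag{3.3}$$

*If $w$ is symmetric, then, with $I_0$ as in (1.1),*

$$\bar\sigma_{0,w}^2(s,d)=I_0(s,d)^{-2/s}+\frac{6(2-s)\kappa_4}{d^3}+O(d^{-4}).\tag{3.4}$$

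For example, $\kappa_4=-6/5$ for uniform weights and $\kappa_4=-2$ for random signs. At $s=4$, formula (3.4) agrees with the eigenvalue $\frac d4\big(d+5+12\kappa_4/d+O(d^{-2})\big)$ of the matrix in Remark 2.

**Remark 6 (Kaiming initialization with skewed weights).** Take $\sigma^2=2/d$, unit inputs, and $k/\sqrt d\to t\in(0,\infty)$. Applying (3.2) with $M=2$ and $s=1,2$ gives

$$\frac{\|x^{(k)}\|}{\rho_0(x^{(0)})^{1/2}}\longrightarrow\exp\Big(\frac{2\sqrt2}{3\pi}\kappa_3t\Big)\quad\text{in }L_2.$$

If $\kappa_3\neq0$ and $k$ is proportional to $d$, every moment tends to $0$ or to $\infty$, according to the sign of $\kappa_3$. With symmetric weights the moments stay of order one in this regime.

**Remark 7 (The remaining case).** Suppose that $s<1$ and that $w$ satisfies neither (C2) nor (C3). We do not prove that an exact threshold exists. Theorem 4 still applies if $w$ is standardized with all moments finite. For every $M$, it gives exponential decay below, and exponential growth above, a window of relative size $O(d^{-M/2})$ around $\sigma_M$. It also shows that $\sigma_M$ preserves the moment for all depths $k=o(d^{M/2})$.

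## 4 Parametric ReLU and Linear Activations

For $a>0$, Gürbüzbalaban and Hu (2021, Theorem 7) treat Gaussian weights and $s\in(0,2]$. Our results extend to these activations with no upper limit on $s$.

**Theorem 8 (General slope).** *Theorems 1, 3 and 4 hold for every $a\in(0,1]$, with $I_{0,w}$, $\bar\sigma_{0,w}$, $\rho_0$ and $2/d$ replaced by $I_{a,w}$, $\bar\sigma_{a,w}$, $\rho_a$ and $c_a^2/d$. The coefficients $\gamma_j$ then also depend on $a$.*

**Corollary 9 (Leading coefficients).** *Let $a\in[0,1]$, and let $w$ be standardized with all moments finite. Put*

$$\alpha=\frac{c_a^5(1-a^2)(1-a^3)}{3\pi}\kappa_3,\qquad\beta=\frac{c_a^3(1+a^3)}2\kappa_3,\qquad g_4=\frac{6(1+a^4)}{(1+a^2)^2}.$$

*Then*

$$\gamma_1=-\alpha,\qquad\gamma_2=\frac{(2-s)(g_4-1)}4+\frac52\alpha^2-\alpha\beta.\tag{4.1}$$

*If $w$ is symmetric, then*

$$\frac{\bar\sigma_{a,w}^2(s,d)}{\bar\sigma_{a,G}^2(s,d)}=1+\frac{(2-s)\,g_4^2\,\kappa_4}{12\,d^2}+O(d^{-3}).\tag{4.2}$$

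Thus skewness enters $\gamma_1$ for every $a<1$, and drops out of it only for linear networks.

## 5 Conclusion

The existence of a moment-preserving scale does not depend on rotation invariance. For $s\ge1$ it follows from centering alone. The Gaussian prescription has relative error $O(d^{-2})$ for symmetric weights, but relative error of order $d^{-1/2}$ for skewed weights and nonlinear activations. Whether an exact threshold exists in the case of Remark 7 is left open.

## Appendix A: Notation

All proofs are written for general $a\in[0,1]$, so they also prove Theorem 8. We write $\phi=\phi_a$, $\rho=\rho_a$, $W=W^{(1)}$ and $\psi=c_a\phi$. The symbol $\odot$ denotes the coordinatewise product, and $e_j$ is the $j$-th basis vector. For a function $F$, let $\overline F=\sup_{\mathbb S}F$ and $\underline F=\inf_{\mathbb S}F$.

A function is *$s$-homogeneous* if $F(tx)=t^sF(x)$ for all $t\ge0$. On such functions define

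$$PF(x)=\mathbb EF(\phi(Wx)),\qquad T=(c_a^2/d)^{s/2}P,\qquad F_k=P^k\|\cdot\|^s,\qquad f_k=T^k\|\cdot\|^s.$$

By homogeneity and the independence of the layers,

$$\mathbb E\|x^{(k)}\|^s=\sigma^{sk}F_k(x^{(0)})=(\sigma^2d/c_a^2)^{sk/2}f_k(x^{(0)}).\tag{A.1}$$

Put $\bar s=\max(s,1)$ and $\theta=s/\bar s$. We use the Marcinkiewicz–Zygmund inequality in the following form. For $r\ge2$, centered i.i.d. variables $\xi_j$ and a unit vector $u$,

$$\Big\|\sum_ju_j\xi_j\Big\|_{L_r}\le C_r\|\xi_1\|_{L_r}.\tag{A.2}$$

## Appendix B: Proof of Theorem 1

Let $\mathcal C$ be the class of $s$-homogeneous, permutation-invariant functions $F:\mathbb R^d\to[0,\infty)$ such that $N=F^{1/\bar s}$ is subadditive and the following holds.

- If $s\ge1$, then $F(t\odot x)\le F(x)$ for all $t\in[0,1]^d$.
- If $s<1$, then $F$ is invariant under sign changes of the coordinates.

Subadditivity gives $\overline N\le d\max_\pm N(\pm e_1)$. Every $F\in\mathcal C$ also satisfies

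$$|N(x)-N(y)|\le\overline N\,\|x-y\|^\theta,\qquad F(x_je_j)\le2F(x).\tag{B.1}$$

For the second bound with $s<1$, write $2x_je_j=x+x'$, where $x'$ is $x$ with all the other signs flipped. In particular, members of $\mathcal C$ are continuous.

**Lemma 10.** *Under (C1) or (C2), $P$ maps $\mathcal C$ into itself, so $F_k\in\mathcal C$ for all $k$. If $s\ge1$ and $F\in\mathcal C$, then also $F\circ\phi\in\mathcal C$.*

*Proof.* First let $s\ge1$. Then $w$ is centered under either condition. For real $y,z$ there are $t,t'\in[0,1]$ with

$$\phi(y+z)=t\,\phi(y)+t'\phi(z).$$

Indeed, if $yz\ge0$, take $t=t'=1$. If $yz<0$ and, say, $|y|\ge|z|$, take $t=(y+z)/y$ and $t'=0$. Applying this in each coordinate of two vectors $y,z$ gives

$$N(\phi(y+z))\le N(t\odot\phi(y))+N(t'\odot\phi(z))\le N(\phi(y))+N(\phi(z)).$$

Since $\phi(t\odot x)=t\odot\phi(x)$, we obtain $F\circ\phi\in\mathcal C$. In particular, $F\circ\phi$ is convex.

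By Minkowski's inequality, $(PF)^{1/s}$ is subadditive. Clearly $PF$ is convex and permutation invariant. Let $x'$ be $x$ with its $j$-th coordinate set to zero. Then $Wx'$ is the conditional expectation of $Wx$ given all columns but the $j$-th. Jensen's inequality gives $PF(x')\le PF(x)$. By convexity, $PF\le PF(x)$ on the whole segment from $x'$ to $x$. Shrinking one coordinate at a time shows that $PF\in\mathcal C$.

Now let $s<1$ and let $w$ be symmetric. We use the sign symmetry as in Hanin and Nica (2020). The coordinates of $Wx$ are independent and symmetric, and $F$ ignores signs. Hence $PF(x)=\mathbb EF(DWx)$, where $D$ is an independent diagonal matrix whose entries are i.i.d. and equal to $1$ or $a$ with equal probability. This expression is subadditive in $x$. It is invariant under permutations and sign changes because the columns of $W$ are i.i.d. and symmetric. ∎

**Lemma 11.** *Under any of (C1)–(C3), $\sup_k\overline F_k/\underline F_k<\infty$.*

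*Proof.* By (A1), $F_1$ is continuous and positive on $\mathbb S$. Positivity of $P$ gives

$$\overline F_{k+n}\le\overline F_k\,\overline F_n,\qquad\underline F_{k+n}\ge\underline F_k\,\underline F_n>0.\tag{B.2}$$

Assume (C1) or (C2). Every unit vector has a coordinate of modulus at least $d^{-1/2}$. So Lemma 10 and (B.1) give

$$\overline F_k\le d^{\bar s}\max_\pm F_k(\pm e_1),\qquad\underline F_k\ge\tfrac12d^{-s/2}\min_\pm F_k(\pm e_1).$$

For $s<1$, the two values $F_k(\pm e_1)$ coincide. For $s\ge1$ and $k\ge1$, put $H=F_{k-1}\circ\phi\in\mathcal C$ and $m=H(e_1)+H(-e_1)$. Then $H(z_1e_1)\le H(z)\le m\|z\|_1^s$. Taking $z=\pm We_1$ yields

$$m\min(\mathbb Ew_+^s,\mathbb Ew_-^s)\le F_k(\pm e_1)\le m\,\mathbb E\|We_1\|_1^s,$$

where $w_\pm$ are the positive and negative parts of $w$. This bounds the ratio independently of $k$.

Assume (C3). Let $\pi$ be the density of $W$ on $\mathbb R^{d\times d}$, equipped with the Frobenius norm. By rotation invariance of Lebesgue measure and by scaling,

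$$\int_{\|A\|\le R}F_k(\phi(Au))\,dA=R^{d^2+s}m_k\qquad(u\in\mathbb S),$$

where $m_k$ depends on neither $u$ nor $R$. Since $\pi$ is bounded below near zero, $\underline F_{k+1}\ge cm_k$ for some $c>0$. Choose $R$ so large that

$$\mathbb E\big[\|W\|^s;\ \|W\|>R\text{ or }\pi(W)>R\big]\le\underline F_1/2.$$

Splitting the expectation according to this event gives $\overline F_{k+1}\le R^{d^2+s+1}m_k+\underline F_1\overline F_k/2$. By (B.2),

$$\frac{\overline F_{k+1}}{\underline F_{k+1}}\le\frac{R^{d^2+s+1}}c+\frac12\,\frac{\overline F_k}{\underline F_k},$$

so the ratios are bounded. ∎

*Proof of Theorem 1.* By (B.2), Fekete's lemma and Lemma 11, the sequences $\overline F_k^{1/k}$ and $\underline F_k^{1/k}$ have a common limit $I>0$, and $\underline F_k\le I^k\le\overline F_k$. Hence, for some $C_0$ and all $k$,

$$C_0^{-1}\|x\|^s\le I^{-k}F_k(x)\le C_0\|x\|^s.$$

Let $g=\limsup_kI^{-k}F_k$. The reverse Fatou lemma gives $Pg\ge Ig$. So $I^{-n}P^ng$ increases with $n$, and it is at most $C_0^2\|x\|^s$. Its limit $h$ satisfies $Ph=Ih$ by monotone convergence. This proves (3.1), parts (ii) and (iii), and the first sentence of (i). Under (C1) or (C2), the functions $g$ and $h$ belong to $\mathcal C$, so $h$ is continuous.

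It remains to treat $p>s$ at the critical scale, for $d\ge2$. Put $r=p/s$, and let $V_u=h(x^{(2)})/h(u)$ when $x^{(0)}=u\in\mathbb S$. Then $\mathbb EV_u=1$. It suffices to prove that

$$\inf_{u\in\mathbb S}\mathbb EV_u^r>1.\tag{B.3}$$

Indeed, iterating (B.3) gives exponential growth of $\mathbb Eh(x^{(2k)})^r$, and Jensen's inequality handles the odd layers.

Under (C3), both matrices are small with positive probability, so $\inf_u\mathbb P(V_u\le1/2)>0$. The function $v^r-1-r(v-1)$ is nonnegative on $[0,\infty)$ and bounded away from zero on $[0,1/2]$. This gives (B.3).

Under (C1) or (C2), the map $u\mapsto\mathbb EV_u^r$ is lower semicontinuous by Fatou's lemma. By compactness and strict convexity, it is enough to show that no $V_u$ is almost surely constant.

Call $x\ne0$ *rigid* if $h(\phi(Wx))$ is almost surely constant. For rigid $x$, continuity gives $h(\phi(t,\dots,t))=Ih(x)>0$ for every $t$ in the support of $S_x$. By (A1) and homogeneity, this support consists of one positive and one negative point, and $a>0$. A sum of two or more independent nonconstant variables has at least three support points. Therefore a rigid $x$ has exactly one nonzero coordinate, whereas $\phi(Wx)$ has $d\ge2$ nonzero coordinates almost surely. If $V_u$ were constant, then $u$ and almost every $x^{(1)}$ would both be rigid, which is impossible. ∎

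## Appendix C: Proof of Theorem 3

Put $r=\max(s,2)$ and $Y(u)=d^{-1/2}\psi(Wu)$, so that $Tf(u)=\mathbb Ef(Y(u))$.

**One layer.** Split $w$ into a bounded centered part and a centered part with small $L_r$ norm. Apply (A.2) to these parts with exponents $2r$ and $r$, respectively. This shows that the variables $|S_u|^r$ are uniformly integrable over all dimensions and all unit vectors $u$. We draw three consequences.

First, $\mathbb E(S_u)_+=\frac12\mathbb E|S_u|$ is bounded below. So there is $\rho_*>0$, independent of $d$, with

$$\rho_*\le\rho(u)\le2.\tag{C.1}$$

Second, truncation shows that $\|Y(u)\|^2-\rho(u)\to0$ in $L_{r/2}$ and $\|Y(u)\|_\infty\to0$ in $L_r$, uniformly in $u$. For the latter, note that $\mathbb E\max_i|(Wu)_i|^r=o(d)$. In particular,

$$f_1(u)=\rho(u)^{s/2}+o(1)\quad\text{uniformly on }\mathbb S.\tag{C.2}$$

Third, let $\omega(\delta)$ be the supremum of the $L_r$-Wasserstein distance between $S_u$ and $G$, over unit vectors of any dimension with $\|u\|_\infty\le\delta$. Then $\omega$ is bounded. By Lindeberg's theorem and uniform integrability, $\omega(\delta)\to0$ as $\delta\to0$.

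**Two layers.** Let $N_k=f_k^{1/\bar s}$. By (C.1) and (C.2), there are constants $0<b_0\le b_1$ such that $b_0\le N_1\le b_1$ on $\mathbb S$ for large $d$. Let $Z=d^{-1/2}\psi(G_1,\dots,G_d)$ with independent standard normal $G_i$. For $k\ge1$, put $\mu_k=\|N_{k-1}(Z)\|_{L_{\bar s}}$.

Couple each $(Wu)_i$ optimally with $G_i$, independently over $i$. Since $\psi$ is $\sqrt2$-Lipschitz, Jensen's inequality gives

$$\big(\mathbb E\|Y(u)-Z\|^r\big)^{1/r}\le\sqrt2\,\omega(\|u\|_\infty).$$

We have $N_k(u)=\|N_{k-1}(Y(u))\|_{L_{\bar s}}$. So Lemma 10 and (B.1) yield

$$|N_k(u)-\mu_k|\le\overline N_{k-1}\big(\sqrt2\,\omega(\|u\|_\infty)\big)^\theta.$$

By homogeneity, for every $y\in\mathbb R^d$ and $\delta\in(0,1)$,

$$\big|N_k(y)-\mu_k\|y\|^\theta\big|\le\sqrt2\;\overline N_{k-1}\Big(\omega(\delta)\|y\|+\frac{\omega(1)}\delta\|y\|_\infty\Big)^\theta.$$

Substitute $y=Y(u)$ and take $L_{\bar s}$ norms. Letting $\delta\to0$ slowly as $d\to\infty$, we find $\eta=\eta_d\to0$ such that

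$$|N_{k+1}(u)-\mu_kN_1(u)|\le\eta\,\overline N_{k-1}\qquad(k\ge1,\ u\in\mathbb S).\tag{C.3}$$

**All layers.** Put $R_k=\overline N_k/\underline N_k$. We have $\underline N_{k+1}\ge b_0^2\underline N_{k-1}$, and (C.3) gives

$$\overline N_{k+1}\le b_1\mu_k+\eta\overline N_{k-1},\qquad b_0\mu_k\le\underline N_{k+1}+\eta\overline N_{k-1}.$$

Hence

$$R_{k+1}\le\frac{b_1}{b_0}+\Big(1+\frac{b_1}{b_0}\Big)\frac\eta{b_0^2}R_{k-1}.$$

Since $R_0=1$ and $R_1\le b_1/b_0$, we obtain $R_k\le2b_1/b_0$ for all $k$ once $d$ is large. The error in (C.3) is therefore $O(\eta)\underline N_{k+1}$. Uniformly in $k\geq1$ and on $\mathbb S$, this gives

$$T^kf_1=f_{k+1}=\mu_k^{\bar s}f_1\,(1+O(\eta)).\tag{C.4}$$

Let $\Lambda=(c_a^2/d)^{s/2}I_{a,w}(s,d)=\lim_nf_n(u)^{1/n}$. Iterate the two inequalities in (C.4) $n$ times, using the positivity of $T^k$, and take $n$-th roots. This gives $\Lambda^k=\mu_k^{\bar s}(1+O(\eta))$, uniformly in $k$.

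The case $k=1$ shows that $\Lambda=(1+o(1))\,\mathbb E\|Z\|^s\to1$. Thus $\bar\sigma_{a,w}^2=(c_a^2/d)\Lambda^{-2/s}\sim c_a^2/d$. By (C.4), we now have $f_k/\Lambda^k=f_1(1+o(1))$ uniformly in $k\ge1$. The theorem follows from (A.1) and (C.2). ∎

## Appendix D: Proof of Theorem 4

Put $q=s/2$ and $\varepsilon=d^{-1/2}$, and let $d$ be large. Constants never depend on $d$, on the depth, or on a unit vector. A quantity is *negligible* if it is $O(d^{-M})$ for every $M$.

For $v\in\mathbb S$, let $X=\psi(Wv)$, and let $U=X/\|X\|$ when $X\ne0$. For integers $j\ge2$, put

$$\hat m_j=\frac1d\sum_iX_i^j,\qquad m_j(v)=\mathbb E\psi(S_v)^j,\qquad g_j=\mathbb E\psi(G)^j,\qquad p_j(v)=\sum_iv_i^j.$$

Note that $m_2=\rho$ and $g_2=1$. By (A.2), all moments of $X_i$ are uniformly bounded, and $\hat m_j-m_j=O(\varepsilon)$ in every $L_p$. The bound (C.1) did not use (C1) or (C2). It follows that, outside an event of negligible probability,

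$$\rho_*/2\le\hat m_2\le4,\qquad\|U\|_\infty\le d^{-1/3}.\tag{D.1}$$

We identify a function on $\mathbb S$ with its $s$-homogeneous extension. Then $Tf(v)=\mathbb E[\hat m_2^qf(U);X\ne0]$. For an input $u\in\mathbb S$, define probability measures $\nu_k$ on $\mathbb S$ and numbers $\Lambda_k$ by

$$\nu_k(f)=\frac{T^kf(u)}{f_k(u)},\qquad\Lambda_k=\frac{f_{k+1}(u)}{f_k(u)}=\nu_k(T1).$$

The $\Lambda_k$ are bounded above and away from zero, and

$$\Lambda_k\,\nu_{k+1}(f)=\nu_k(Tf).\tag{D.2}$$

We will apply (D.2) to products of power sums. For a finite multiset $J$ of integers $j\ge3$, put

$$p_J=\prod_{j\in J}p_j,\qquad\Sigma J=\sum_{j\in J}j,\qquad|J|=\sum_{j\in J}(j-2).$$

We call $|J|$ the *weight* of $J$. Note that $p_\emptyset=1$ and $|p_J(v)|\le\|v\|_\infty^{|J|}$.

**Lemma 12 (One layer).** *For each $J$ and $M$, uniformly in $v\in\mathbb S$,*

$$Tp_J(v)=\varepsilon^{|J|}\Big[\sum_{l<M}d^{-l}Q_{J,l}\big(m_2(v),m_3(v),\dots\big)+O(d^{-M})\Big].$$

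*Here $Q_{J,l}$ is $m_2^{q-\Sigma J/2}$ times a polynomial in $1/m_2$ and finitely many $m_j$, and it does not depend on $d$ or $w$. In particular,*

$$Q_{J,0}=m_2^{q-\Sigma J/2}\prod_{j\in J}m_j,\qquad Q_{\emptyset,1}=\binom q2m_2^{q-2}(m_4-m_2^2).$$

*Only moments of even order occur in $Q_{\emptyset,l}$.*

*Proof.* On $\{X\ne0\}$ we have

$$\hat m_2^qp_J(U)=\varepsilon^{|J|}\,\hat m_2^{q-\Sigma J/2}\prod_{j\in J}\hat m_j.$$

On the event (D.1), expand the power of $\hat m_2$ around $m_2$ to degree $2M-1$. The remainder contributes $O(\varepsilon^{|J|}d^{-M})$ by Hölder's inequality. Off this event, both the left side and the Taylor approximation have negligible expectation, by Cauchy–Schwarz.

It remains to evaluate $\mathbb E[(\hat m_2-m_2)^n\prod_{j\in J}\hat m_j]$. Expand the sums, and group the terms according to which indices coincide. The result is a polynomial in $1/d$ and the $m_j$. It is divisible by $d^{-\lceil n/2\rceil}$, because each centered factor must share its index with another factor. Collecting powers of $1/d$ proves the lemma. ∎

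To expand $m_j(v)$, we need the characteristic function $\chi_v(t)=\mathbb Ee^{itS_v}$ to be small on a long interval. For lattice weights this fails at some $v$, such as $v=d^{-1/2}(1,\dots,1)$. The next lemma shows that each layer lengthens the interval. For $n\ge1$, let

$$\mathcal G_n=\Big\{v\in\mathbb S:\ \|v\|_\infty\le d^{-1/3},\ \ |\chi_v(t)|\le e^{-d^{1/4}}\text{ for }d^{1/4}\le|t|\le d^{n/4}\Big\}.$$

**Lemma 13 (Smoothing by depth).** *For each $n$, $\nu_k(\mathbb S\setminus\mathcal G_n)$ is negligible, uniformly in $k\ge n$ and in the input.*

*Proof.* Let $\chi$ be the characteristic function of $w$. Near zero, $|\chi(t)|\le e^{-t^2/4}$. So $\|v\|_\infty\le d^{-1/3}$ implies

$$|\chi_v(t)|\le e^{-t^2/4}\qquad(|t|\le d^{1/4}).\tag{D.3}$$

In particular, it implies $v\in\mathcal G_1$. By (D.2) and Cauchy–Schwarz, every Borel set $B$ satisfies

$$\nu_{k+1}(B)\le C\int\mathbb P(X\ne0,\ U\in B)^{1/2}\,\nu_k(dv).$$

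The case $n=1$ now follows from (D.1). By induction, it suffices to prove that $\mathbb P(X\ne0,\,U\notin\mathcal G_{n+1})$ is negligible, uniformly in $v\in\mathcal G_n$.

Fix $v\in\mathcal G_n$. The central limit theorem, (D.3) and the definition of $\mathcal G_n$ give

$$\sup_{|t|\le d^{n/4}}|\chi_v(t)-e^{-t^2/2}|=o(1),$$

uniformly in $v$. Choose a nonzero smooth function $0\le\zeta\le1$ supported in $[1,2]$. Its Fourier transform is integrable. By Fourier inversion,

$$\mathbb E[e^{i\xi S_v}\zeta(S_v)]=\mathbb E[e^{i\xi G}\zeta(G)]+o(1)\quad\text{uniformly for }|\xi|\le d^{n/4}/2.$$

For $|\xi|\ge1$, the quantity $\mathbb E[(1-\cos\xi G)\zeta(G)]$ is bounded away from zero, since it is positive, continuous, and tends to $\mathbb E\zeta(G)$ at infinity. For $|\xi|\le1$, we have $1-\cos\xi z\ge c\xi^2$ on $[1,2]$, and $\mathbb E\zeta(S_v)$ is bounded away from zero. Together these facts give

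$$\mathbb E\big[(1-\cos\xi S_v);\,S_v>0\big]\ge c\min(\xi^2,1)\qquad(|\xi|\le d^{n/4}/2).\tag{D.4}$$

Let $\mathcal I=[\,d^{-1/4}/2,\ \sqrt{2/\rho_*}\,d^{(n-1)/4}\,]$. Let $\tilde w$ be the difference of two independent copies of $w$, independent of $X$. With positive probability, $|\tilde w|$ lies in a fixed compact subset of $(0,\infty)$. On this event, apply (D.4) with $\xi=c_a\tau\tilde w$. For $\tau\in\mathcal I$ we obtain

$$\mathbb E|\chi(\tau X_1)|^2=\mathbb E\cos(\tau\tilde wX_1)\le1-c'd^{-1/2}.$$

The $X_i$ are independent. So $\chi_X(\tau)=\prod_i\chi(\tau X_i)$ satisfies $\mathbb E|\chi_X(\tau)|^2\le e^{-c'\sqrt d}$.

Take a grid in $\mathcal I$ of mesh $\delta=e^{-2d^{1/4}}$. The probability that $|\chi_X|>\delta$ at some grid point is at most $Cd^{n/4}\delta^{-3}e^{-c'\sqrt d}$, which is negligible. The function $\chi_X$ is $\|X\|$-Lipschitz. Hence, outside a negligible event, (D.1) holds and

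$$\sup_{\mathcal I}|\chi_X|\le\delta(1+2\sqrt d)\le e^{-d^{1/4}}.$$

Finally, $\chi_U(t)=\chi_X(t/\|X\|)$, and (D.1) gives $t/\|X\|\in\mathcal I$ for $d^{1/4}\le t\le d^{(n+1)/4}$. Thus $U\in\mathcal G_{n+1}$. ∎

Let $H_l$ be the monic Hermite polynomials for the standard normal density $\varphi$. If $l$ has multiplicity $n_l$ in $K$, put $\kappa_K=\prod_l(\kappa_l/l!)^{n_l}/n_l!$.

**Lemma 14 (Edgeworth expansion).** *For each $j$ and $n$, uniformly in $v\in\mathcal G_n$,*

$$m_j(v)=\sum_{|K|\le n}\kappa_K\,\mathbb E\big[\psi(G)^jH_{\Sigma K}(G)\big]\,p_K(v)+O(d^{-n/8}).$$

*Proof.* For $|t|\le d^{1/9}$, put $y=d^{-1/3}(1+|t|)^3\le8$ and $t_*=\min(|t|,1)$. Taylor expansion of $\log\chi$ gives

$$\log\chi_v(t)+\frac{t^2}2=\sum_{l=3}^{n+2}\frac{\kappa_l}{l!}p_l(v)(it)^l+O(t_*y^{n+1}).$$

The $l$-th term is $O(t_*y^{l-2})$. Exponentiating, we obtain

$$\chi_v(t)=e^{-t^2/2}\Big[\sum_{|K|\le n}\kappa_Kp_K(v)(it)^{\Sigma K}+O(t_*y^{n+1})\Big].$$

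The main term is the Fourier transform $\hat e(t)$ of the signed density $e=\varphi\sum_{|K|\le n}\kappa_Kp_K(v)H_{\Sigma K}$. This density is uniformly bounded and has total mass one. For $d^{1/9}\le|t|\le d^{n/4}$, both $\hat e$ and $\chi_v$ are negligible, by (D.3) and the definition of $\mathcal G_n$.

Let $\Delta(z)=\mathbb P(S_v\le z)-\int_{-\infty}^ze$. Esseen's smoothing inequality (Feller, 1971, Section XVI.3) states that

$$\|\Delta\|_\infty\le\frac1\pi\int_{-L}^L\frac{|\chi_v(t)-\hat e(t)|}{|t|}\,dt+\frac{24\|e\|_\infty}{\pi L}.$$

With $L=d^{n/4}$, it gives $\|\Delta\|_\infty=O(d^{-n/4})$. The uniform moment bounds also give $\Delta(z)=O((1+|z|)^{-2j-2})$. Taking the geometric mean, $\Delta(z)=O(d^{-n/8}(1+|z|)^{-j-1})$. Integration by parts against $\psi^j$, whose derivative is $O(|z|^{j-1})$, finishes the proof. ∎

*Proof of Theorem 4.* Write $z_J^{(k)}=\nu_k(p_J)$. By Lemma 12 and (D.2),

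$$z_J^{(k)}=O(\varepsilon^{|J|})\qquad(k\ge1).\tag{D.5}$$

Fix $J$ and $M$. On $\mathcal G_{8M}$, insert Lemma 14 into Lemma 12, and expand each $Q_{J,l}$ around $(g_2,g_3,\dots)$. Monomials of weight at least $3M$ are $O(d^{-M})$ on this set. Now integrate against $\nu_k$. By Lemma 13, the complement of $\mathcal G_{8M}$ contributes a negligible amount. For $k\ge8M$ we obtain

$$\Lambda_k\,z_J^{(k+1)}=\varepsilon^{|J|}\Big[\sum_{l<M,\ |K|<3M}A_{J,l,K}\,\varepsilon^{2l}z_K^{(k)}+O(\varepsilon^{2M})\Big].\tag{D.6}$$

The coefficients depend only on $a$, $s$ and finitely many moments of $w$, and $A_{\emptyset,0,\emptyset}=1$.

Say that a quantity has an *expansion of order $M$* if it equals a fixed polynomial in $\varepsilon$ plus $O(\varepsilon^M)$, uniformly in the input and in $k\ge k_0$. Here $k_0$ must not depend on $d$. By (D.5), each $z_J$ has an expansion of order $1$.

Suppose that each $z_J$ has an expansion of order $M$. Then (D.6) with $J=\emptyset$ gives one for $\Lambda_k$, with constant term $1$, and hence one for $1/\Lambda_k$. For $J\ne\emptyset$, the prefactor $\varepsilon^{|J|}$ in (D.6) now gives $z_J$ an expansion of order $M+1$. Each step involves finitely many $K$. By induction, $\Lambda_k$ has expansions of all orders, and their coefficients are necessarily consistent. We define the $\gamma_j$ by

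$$\Lambda_k^{-1/q}=1+\sum_{j=1}^{M-1}\gamma_j\varepsilon^j+O(\varepsilon^M)\qquad(k\ge k_M).\tag{D.7}$$

If $w$ is symmetric, then $\kappa_K=0$ unless all elements of $K$ are even. Only such $K$ occur in (D.6), and their weights are even. So the recursion produces only even powers of $\varepsilon$.

It remains to control the first $k_M$ layers. Lemma 12 gives $T1=\rho^q+O(\varepsilon^2)$, and in particular $\Lambda_0=\rho(u)^q+O(\varepsilon^2)$. The nonuniform Berry–Esseen inequality (Bikelis, 1966) states that

$$|\mathbb P(S_v\le z)-\mathbb P(G\le z)|\le C\,\mathbb E|w|^3\,\|v\|_3^3\,(1+|z|)^{-3}.$$

Integration by parts gives $|\rho(v)-1|\le C\|v\|_3^3$. Since $\|U\|_3^3=\varepsilon\,\hat m_2^{-3/2}d^{-1}\sum_i|X_i|^3$, equations (D.1) and (D.2) give $\int\|v\|_3^3\,d\nu_k=O(\varepsilon)$ for $k\ge1$. Hence $\Lambda_k=1+O(\varepsilon)$ for all $k\ge1$.

Insert these estimates and (D.7) into $f_k(u)=\prod_{j<k}\Lambda_j$. Together with (A.1), this proves (3.2). Dividing (3.2) by $k$ and letting $k\to\infty$ gives the expansion of the critical variance. ∎

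## Appendix E: Proof of Corollaries 5 and 9

**Skewness.** We have

$$\psi(z)^2=z^2+\frac{c_a^2(1-a^2)}2z|z|,\qquad\psi(z)^3=\frac{c_a^3}2\Big[(1+a^3)z^3+(1-a^3)|z|^3\Big].$$

Also $\mathbb E[G|G|H_3(G)]=\mathbb E|G|^3=4/\sqrt{2\pi}$ and $\mathbb E[G^3H_3(G)]=6$. By parity and orthogonality, $\psi^2$ is orthogonal to $H_4$ and $H_6$. The expansions of Lemma 14 therefore begin

$$m_2=1+Ap_3+(\text{terms of weight}\ge3),\qquad m_3=g_3+\beta p_3+(\text{terms of weight}\ge2),$$

where

$$A=\frac{c_a^2(1-a^2)\kappa_3}{3\sqrt{2\pi}},\qquad g_3=\frac{2c_a^3(1-a^3)}{\sqrt{2\pi}},\qquad Ag_3=\alpha.$$

The value of $g_4=\mathbb E\psi(G)^4$ is the one stated in Corollary 9. Use (D.5) to discard terms of higher weight. For large $k$, the cases $J=\emptyset,\{3\},\{3,3\}$ of (D.6) become

$$\begin{aligned}
\Lambda_k&=1+qAz_3^{(k)}+\binom q2\Big[A^2z_{3,3}^{(k)}+(g_4-1)\varepsilon^2\Big]+O(\varepsilon^3),\\
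\Lambda_kz_3^{(k+1)}&=\varepsilon\Big[g_3+\big(\beta+(q-\tfrac32)\alpha\big)z_3^{(k)}\Big]+O(\varepsilon^3),\\
\Lambda_kz_{3,3}^{(k+1)}&=\varepsilon^2g_3^2+O(\varepsilon^3).
\end{aligned}$$

A first substitution gives $z_3=\varepsilon g_3+O(\varepsilon^2)$ and $\Lambda_k=1+q\alpha\varepsilon+O(\varepsilon^2)$. A second gives

$$z_3=\varepsilon g_3\big[1+(\beta-\tfrac32\alpha)\varepsilon\big]+O(\varepsilon^3),\qquad z_{3,3}=\varepsilon^2g_3^2+O(\varepsilon^3).$$

Consequently,

$$\frac1q\log\Lambda_k=\alpha\varepsilon+\Big(\alpha\beta-2\alpha^2+\frac{(q-1)(g_4-1)}2\Big)\varepsilon^2+O(\varepsilon^3).$$

Exponentiating the negative of this expression and comparing with (D.7) proves (4.1).

**Kurtosis.** Let $w$ be symmetric. Then $m_{2j}(v)=\frac12c_a^{2j}(1+a^{2j})\,\mathbb ES_v^{2j}$. The cumulants of $S_v$ are $\kappa_lp_l(v)$, and $0\le p_{2l}\le p_4\le1$ for $l\ge2$. Hence, on all of $\mathbb S$,

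$$m_2=1,\qquad m_4=g_4(1+\kappa_4p_4/3),\qquad m_{2j}=g_{2j}+O(p_4).$$

For Gaussian weights, $T1$ is a constant $\Lambda_G=1+O(1/d)$. Apply Lemma 12 with $M=3$ to both laws and subtract. Using (D.5), we obtain for $k\ge1$

$$\Lambda_k=\Lambda_G+\binom q2\frac{g_4\kappa_4}{3d}z_4^{(k)}+O(d^{-3}).$$

Lemma 12 with $J=\{4\}$ and (D.2) give $z_4^{(k)}=g_4/d+O(d^{-2})$ for $k\ge2$. So $\Lambda=\lim_kf_k(u)^{1/k}$ satisfies

$$\frac\Lambda{\Lambda_G}=1+\frac{q(q-1)g_4^2\kappa_4}{6d^2}+O(d^{-3}).$$

Raising this to the power $-1/q$ proves (4.2).

For $a=0$ we have $\alpha=4\sqrt2\,\kappa_3/(3\pi)$, $\beta=\sqrt2\,\kappa_3$ and $g_4=6$. Substituting these values into (4.1) and (4.2) gives (3.3) and (3.4). ∎
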